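\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers]{natbib}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}{Lemma}[section]
\newtheorem{Prop}{Proposition}[section]
\newcommand{\F}{\mathbb F}
\allowdisplaybreaks

\title{Sharp exponential asymptotics for the Graver complexity
of large complete bipartite graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show that the Graver complexity of the incidence matrix of $K_{t,r}$ is
$((2+o(1))t)^{(t-1)(r-1)/2}$ as $t\to\infty$, uniformly in $r\ge t$.
Thus Hadamard's inequality gives the correct exponent and the correct
constant in the base. For each fixed $t\ge4$ we also increase the base of the
lower bound $\Omega((t-1)^r)$ of Kudo and Takemura.
\end{abstract}

\section{Introduction and the main results}

Let $A_{t,r}$ be the vertex-edge incidence matrix of $K_{t,r}$. Its Graver
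complexity $g(A_{t,r})$ is the largest number of nonzero layers of a Graver
move for $t\times r\times h$ tables with fixed line sums, where $h$ is
arbitrary. This number plays a basic role in algebraic statistics
\cite{santos03} and in $n$-fold integer programming \cite{loera08}.
Berstein and Onn \cite{berstein09} showed that
$g(A_{3,r})\ge17\cdot2^{r-3}-7$ for $r\ge4$, and noted that Hadamard's
inequality gives $g(A_{3,r})=O(r^46^r)$. For $4\le t\le r$, Kudo and Takemura
\cite{kudo12} obtained
\begin{equation}\label{eq:KT}
 g(A_{t,r})\ge (t-1)^{r-t}\Bigl(b_t+\frac1{t-2}\Bigr)-\frac1{t-2},
\end{equation}
with an explicit $b_t$ of order $(t-2)!$. Finhold and Hemmecke
\cite{finhold16} raised the bound for $t=3$ to $24\cdot2^{r-3}-21$, improved
its constant further for large $r$, and treated general $r$-fold matrices.
For $A_{t,r}$ their general bound again has base $t-1$.

The logarithms of all these lower bounds are $O(r\log t)$, while Hadamard's
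inequality leaves room for about $\frac12tr\log(2t)$. Our main theorem says
that the latter value is correct up to an additive error $o(tr)$.

\begin{Theorem}\label{thm:main}
As $t\to\infty$, uniformly in $r\ge t$,
\[
 g(A_{t,r})=\Bigl(\bigl(2+O(t^{-1/5})\bigr)\,t\Bigr)^{(t-1)(r-1)/2}.
\]
In particular, $g(A_{t,r})^{1/((t-1)(r-1))}\sim\sqrt{2t}$.
\end{Theorem}

The lower bound in Theorem \ref{thm:main} comes from the first of the
following two explicit estimates. The second one is intended for small $t$.

\begin{Theorem}\label{thm:explicit}
Let $q$ be a prime power.
\begin{enumerate}
\item[(i)] If $q\ge5$ is odd, $t\ge q(q+13)/2$ and $r\ge q(q+33)/2$, then
\[
 g(A_{t,r})\ge q^{2k(q-2)(q-1)^2},\qquad
 \text{where }k=\Bigl\lfloor\frac{r-3q}{4q}\Bigr\rfloor .
\]
\item[(ii)] If $q\ge3$, $t\ge q$ and $r\ge5(q-1)$, then
\[
 g(A_{t,r})\ge q^{(q-2)(r-5q+5)/2}.
\]
\end{enumerate}
\end{Theorem}

For fixed $t$ and $r\to\infty$, part (ii) gives the base $q^{(q-2)/2}$, where
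$q$ is the largest prime power not exceeding $t$. This is larger than the base
$t-1$ in (\ref{eq:KT}) for every $t\ge4$. Indeed, it equals $4$ for $t=4$, and
for $t\ge5$ it is at least $q^{3/2}>2q>t$.

As in \cite{berstein09,kudo12,finhold16}, our lower bounds come from primitive
relations on circuits. Those papers enlarge a relation one vertex at a time.
We instead encode a whole linear system by circuits, in the spirit of the
universality theorem of De Loera and Onn \cite{loera06}. Linear systems with
small coefficients whose solutions are almost as large as Hadamard's
inequality permits go back to H{\aa}stad \cite{hastad94} and to Alon and
V\~u \cite{alon97}. We use a different system, because our columns have to be
cycles of length close to $2t$ and must use almost all edges of $K_{t,r}$.
Their near-orthogonality is obtained from character sums over a finite field,
an idea due to Paley \cite{paley33}.

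Section \ref{sec:prelim} collects definitions and quoted results.
Section \ref{sec:proof} contains the proofs, and Section \ref{sec:discussion}
describes a consequence and what remains open.

\section{Preliminaries}\label{sec:prelim}

Our terminology is that of \cite{berstein09,kudo12}. For integer vectors write
$x\sqsubseteq y$ if $x_iy_i\ge0$ and $|x_i|\le|y_i|$ for all $i$. The
$\sqsubseteq$-minimal nonzero integer vectors in the kernel of an integer
matrix $A$ form its {\it Graver basis} $\mathcal G(A)$. The kernel of the
Lawrence lifting $A^{(h)}$ consists of the tuples $(x^1,\dots,x^h)$ with
$Ax^i=0$ for all $i$ and $\sum_ix^i=0$. The {\it Graver complexity} $g(A)$ is
the largest number of nonzero blocks $x^i$ in an element of
$\bigcup_h\mathcal G(A^{(h)})$.

\begin{Prop}[\cite{santos03}]\label{prop:SS}
If the columns of $B$ are the elements of $\mathcal G(A)$, then
$g(A)=\max\{\|x\|_1: x\in\mathcal G(B)\}$.
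\end{Prop}

The {\it circuits} of $A$ are the nonzero kernel vectors of minimal support,
scaled to have coprime integer entries. By a {\it relation} on a family of
vectors $x^1,\dots,x^N$ we mean a rational vector $h$ with $\sum_ih_ix^i=0$.
It is {\it primitive} if the $h_i$ are coprime positive integers and every
proper subfamily is linearly independent.

\begin{Prop}[\cite{berstein09}; see {\cite[Section 2]{kudo12}}]\label{prop:BO}
Every primitive relation $h$ on circuits of $A$ satisfies $\|h\|_1\le g(A)$.
\end{Prop}

\begin{Prop}[see {\cite[Chapter 4]{sturmfels96}}]\label{prop:conformal}
Let $B$ be an integer matrix with $N$ columns. Every nonzero rational vector
$x$ in its kernel is a positive rational combination of at most $N$ circuits
of $B$, each of which has support inside that of $x$ and agrees in sign with
$x$ on its own support.
\end{Prop}

Let $V=\{v_1,\dots,v_t\}$ and $U$, with $|U|=r$, be the two sides of
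$K_{t,r}$. An {\it arc} is an edge together with a direction. We identify the
arc $v\to u$ with the unit vector of $\mathbb Z^{V\times U}$ at $(v,u)$, the
arc $u\to v$ with its negative, and a set of arcs on distinct edges with
their sum. The kernel of $A_{t,r}$ then consists of the circulations, that is,
the $t\times r$ matrices with zero row and column sums. Its circuits are the
directed cycles, which have length at least $4$. Every nonzero integer
circulation contains a directed cycle, so $\mathcal G(A_{t,r})$ is exactly the
set of circuits. A {\it linear forest} is a nonempty union of vertex-disjoint
directed paths, each having at least one arc.

We write $\F$ for the field with $q$ elements and $\F^*=\F\setminus\{0\}$.
Two facts from number theory will be needed.

\begin{Prop}[see {\cite[Chapter 5]{lidl97}}]\label{prop:gauss}
Let $\chi$ be a nontrivial character of $\F^*$ and $\psi$ a nontrivial
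additive character of $\F$. The Gauss sums
$\tau(\chi,\psi)=\sum_{x\in\F^*}\chi(x)\psi(x)$ satisfy
$\tau(\chi,\psi)\,\tau(\bar\chi,\psi)=\chi(-1)\,q$.
\end{Prop}

\begin{Prop}[\cite{baker01}]\label{prop:primes}
For all sufficiently large $x$ there is a prime in $[x-x^{0.525},x]$.
\end{Prop}

\section{Proofs of the main theorems}\label{sec:proof}

Lemma \ref{lem:upper} gives the upper bound. Lemmas \ref{lem:amp} and
\ref{lem:close} reduce lower bounds to the construction of linear systems whose
columns are linear forests. Lemmas \ref{lem:M}--\ref{lem:big} build the system
for Theorem \ref{thm:explicit}(i), and Lemma \ref{lem:small} builds the one for
part (ii).

The first lemma carries out, for general $t$, the argument indicated for
$t=3$ in \cite{berstein09}.

\begin{Lemma}\label{lem:upper}
For $2\le t\le r$ we have $g(A_{t,r})\le(tr)^{t+1}(2t)^{(t-1)(r-1)/2}$.
\end{Lemma}

\begin{proof}
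Put $n=(t-1)(r-1)$. A circulation is determined by its $n$ entries outside
the last row and the last column. Let $B$ be the $n\times N$ matrix listing
these entries for all circuits of $A_{t,r}$. Passing to these entries does not
change the relations, so $g(A_{t,r})=\max\{\|x\|_1:x\in\mathcal G(B)\}$ by
Proposition \ref{prop:SS}. Counting cycles by their length $2l$ gives
\[
 N\le\sum_{l=2}^t\frac{(tr)^l}{l}\le(tr)^t .
\]
The columns of $B$ have Euclidean norm at most $\sqrt{2t}$. By Cramer's rule
and Hadamard's inequality, a circuit of $B$ has at most $n+1\le tr$ nonzero
entries, each of absolute value at most $(2t)^{n/2}$.

Decompose $x\in\mathcal G(B)$ as in Proposition \ref{prop:conformal}. A circuit
$c$ with coefficient greater than $1$ would satisfy $c\sqsubseteq x$ and
$c\ne x$, which is impossible. Hence $\|x\|_1\le N\cdot tr\cdot(2t)^{n/2}$.
\end{proof}

Consider a finite family of vectors with two distinguished members, called
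the input and the output. We call it a {\it $D$-amplifier} if every relation
$h$ on the family satisfies $|h_{\rm out}|=D|h_{\rm in}|$, and some relation
has $h_{\rm in}\ne0$.

\begin{Lemma}\label{lem:amp}
Let $E$ be a set of edges of $K_{t,r}$. If there is a $D$-amplifier whose
members are restrictions to $E$ of circuits of $A_{t,r}$, then
$g(A_{t,r})\ge D$.
\end{Lemma}

\begin{proof}
Let $x^1,\dots,x^N$ be circuits whose restrictions form the amplifier. Let $B$
be the matrix whose columns are $x^1,\dots,x^N$, followed by all circuits of
$A_{t,r}$ that vanish on $E$.

Take a relation $h$ on the amplifier with $h_{\rm in}\ne0$. The circulation
$\sum_ih_ix^i$ vanishes on $E$, so by Proposition \ref{prop:conformal} it is a
combination of circuits that vanish on $E$. Thus $h$ extends to a vector in the
kernel of $B$. By Proposition \ref{prop:conformal} again, $B$ has a circuit
$h'$ with $h'_{\rm in}\ne0$. Restricting to $E$ shows that
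$(h'_1,\dots,h'_N)$ is a relation on the amplifier. As $h'$ is integral,
$|h'_{\rm out}|\ge D$.

Discard the columns of $B$ on which $h'$ is zero and negate those on which it
is negative. The absolute values of the remaining entries of $h'$ form a
primitive relation on circuits, and Proposition \ref{prop:BO} applies.
\end{proof}

\begin{Lemma}\label{lem:close}
Let $t\ge t'+K$ and $r\ge r'+K$. A linear forest in $K_{t',r'}$ with at most
$K$ paths is the restriction to $K_{t',r'}$ of a circuit of $A_{t,r}$.
\end{Lemma}

\begin{proof}
Order the paths cyclically and join the last vertex of each path to the first
vertex of the next. If these two vertices are on the same side, pass through
one new vertex on the other side. Otherwise pass through two new vertices, one
on each side. This uses at most $K$ new vertices on each side, and no added
edge lies in $K_{t',r'}$.
\end{proof}

Our main amplifier applies a matrix $M$ twice, which multiplies each
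coordinate of a suitable vector by $q^2$, and then feeds each output
coordinate into the next input coordinate. Put
\[
 \Omega=\F^*\times\F\times\F,\qquad
 \Omega_0=(\F^*\setminus\{1\})\times\F^*\times\F^* .
\]
For $\omega=(\alpha,a,b)$ and $\eta=(\beta,c,d)$ in $\Omega$ define
\[
 M_{\eta,\omega}=
 \begin{cases}1&\text{if }(a-c)(b-d)=\alpha\beta,\\0&\text{otherwise.}\end{cases}
\]
Let $X$ be the space of functions $f:\Omega\to\mathbb Q$ whose sum over any one
of the three coordinates, with the other two fixed, is zero.

\begin{Lemma}\label{lem:M}
Every rational function on $\Omega_0$ extends uniquely to an element of $X$.
Moreover, $M^2f=q^2f$ for all $f\in X$.
\end{Lemma}

\begin{proof}
The space $X$ is the tensor product of the spaces of zero-sum functions on
$\F^*$, $\F$ and $\F$. A zero-sum function is freely determined by its values
at all points but one, which gives the first claim.

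It also follows that $X\otimes\mathbb C$ is spanned by the functions
$f=\chi\otimes\psi_1\otimes\psi_2$, where $\chi$ is a nontrivial
multiplicative character and $\psi_1,\psi_2$ are nontrivial additive
characters. For such an $f$,
\begin{align*}
 (Mf)(\beta,c,d)&=\sum_{x,y\in\F^*}\chi(xy/\beta)\,\psi_1(c+x)\,\psi_2(d+y)\\
 &=\tau(\chi,\psi_1)\,\tau(\chi,\psi_2)\,\bar\chi(\beta)\,\psi_1(c)\,\psi_2(d).
\end{align*}
Apply this formula once more, with $\bar\chi$ in place of $\chi$.
Proposition \ref{prop:gauss} gives $M^2f=(\chi(-1)q)^2f=q^2f$.
\end{proof}

The next lemma specifies where the copies of $M$ will be placed.

\begin{Lemma}\label{lem:pack}
Let $m\ge2$ and $k$ be integers with $2k\ge\lceil m/2\rceil+5$. In
$K_{m+4,4k}$ there are linear forests $P_j,P'_j$ and arcs
$S_j^1,\dots,S_j^4$, for $1\le j\le k$, with the following properties.
\begin{enumerate}
\item[(a)] All these forests and arcs are pairwise edge-disjoint.
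\item[(b)] Each of $P_j$ and $P'_j$ consists of two paths with $2m$ arcs in
total.
\item[(c)] No arc of $P'_j$ has both ends on the same path of $P_j$, and no
arc of $P_j$ has both ends on the same path of $P'_j$.
\item[(d)] The arcs $S_j^1,\dots,S_j^4$ share no vertex with each other or
with $P_j\cup P'_j$.
\end{enumerate}
\end{Lemma}

\begin{proof}
Denote the vertices by $v_1,\dots,v_{m+4}$ and $u_s$, $s\in\mathbb Z/4k\mathbb Z$.
Let $\mu=\lceil m/2\rceil$. Put $\theta(i)=i$ for $1\le i\le\mu$ and
$\theta(i)=i-\mu+2k$ for $\mu<i\le m$. For an even residue $s$, let $Q_s$
consist of the arcs
\[
 u_{s+\theta(i)}\to v_i\to u_{s+\theta(i)+1}\qquad(1\le i\le m).
\]
Define $P_j=Q_{2j}$, $P'_j=Q_{2j+2k}$ and
$S_j^l=(v_{m+l}\to u_{2j+\mu+1+l})$.

For fixed $i$, the pairs $\{s+\theta(i),s+\theta(i)+1\}$ with $s$ even are
disjoint. The arcs $S_j^l$ lie on distinct edges and avoid $v_1,\dots,v_m$.
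This proves (a).

Put $J_s=\{s+1,\dots,s+\mu+1\}$. Since $\mu+5\le2k$, the sets $J_s$, $J_s+2k$
and $\{s+\mu+2,\dots,s+\mu+5\}$ are pairwise disjoint modulo $4k$. The arcs of
$Q_s$ at $v_1,\dots,v_\mu$ form one path, whose $u$-indices lie in $J_s$. The
arcs at $v_{\mu+1},\dots,v_m$ form a second path, whose $u$-indices lie in
$J_s+2k$. In $Q_{s+2k}$ these two index sets are interchanged. This proves
(b), (c) and (d).
\end{proof}

\begin{Lemma}\label{lem:big}
Let $q=2m+1\ge5$ be a prime power and let $k$ be an integer with
$2k\ge\lceil m/2\rceil+5$. In $K_{q(m+4),\,4kq}$ there is a
$q^{2k(q-2)(q-1)^2}$-amplifier whose members are linear forests with at most
$3q$ paths.
\end{Lemma}

\begin{proof}
{\it Step 1: the arcs.}
Replace each vertex of the graph in Lemma \ref{lem:pack} by a cluster of $q$
vertices, labeled by $\F$. Label the $q-1$ arcs of each $P_j$ and each $P'_j$
bijectively by $\F^*$. For $(\alpha,a,b)\in\Omega$, consider the arc of $P_j$
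labeled $\alpha$, and let $e_j(\alpha,a,b)$ be the arc from vertex $a$ of its
tail cluster to vertex $b$ of its head cluster. In the same way define
$e'_j(\alpha,a,b)$ from $P'_j$, and $s_j^l(a,b)$ from $S_j^l$. By (a), all
these arcs lie on distinct edges, so they are linearly independent.

Write $\F^*\setminus\{1\}=\{\alpha_1,\dots,\alpha_{q-2}\}$. Number the triples
$(j,a,b)$ with $1\le j\le k$ and $a,b\in\F^*$ by $\lambda=1,\dots,L$, where
$L=k(q-1)^2$. If $(j,a,b)$ has number $\lambda$, put
\[
 w_{\lambda,0}=s_j^4(a,b),\qquad
 w_{\lambda,i}=e'_j(\alpha_i,a,b),\qquad
 p_j(\alpha_i,a,b)=w_{\lambda,i-1}
\]
for $1\le i\le q-2$. This defines $p_j$ on $\Omega_0$. Outside $\Omega_0$ set
$p_j=0$.

\smallskip
{\it Step 2: the family.}
Let
\[
 H_j(\omega)=\sum_{\eta\in\Omega}M_{\eta,\omega}\,e_j(\eta),\qquad
 H'_j(\omega)=\sum_{\eta\in\Omega}M_{\eta,\omega}\,e'_j(\eta).
\]
For each $j$ and each $\omega=(\alpha,a,b)\in\Omega$, the family contains
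\begin{align*}
 x_j(\omega)&=H_j(\omega)+s_j^1(a,b)+s_j^2(\alpha,b)+s_j^3(\alpha,a)+p_j(\omega),\\
 y_j(\omega)&=H'_j(\omega)+e_j(\omega).
\end{align*}
It also contains the single arcs $e'_j(\eta)$ with $\eta\notin\Omega_0$, and
the vectors
\[
 z_0=w_{1,0},\qquad
 z_\lambda=w_{\lambda,q-2}+\epsilon_\lambda w_{\lambda+1,0}\quad(1\le\lambda<L),
 \qquad z_L=w_{L,q-2}.
\]
Two distinct edges share at most one vertex, so we can choose
$\epsilon_\lambda\in\{1,-1\}$ such that $z_\lambda$ is a linear forest. Put
$\epsilon_0=1$. The input is $z_0$ and the output is $z_L$.

\smallskip
{\it Step 3: $x_j(\omega)$ and $y_j(\omega)$ are linear forests.}
Fix $\omega=(\alpha,a,b)$. For each $\beta\in\F^*$, the equation
$(a-c)(b-d)=\alpha\beta$ defines a bijection $c\mapsto d$ from
$\F\setminus\{a\}$ to $\F\setminus\{b\}$. Thus $H_j(\omega)$ has a matching
above every arc of $P_j$. It is therefore a linear forest, and each of its
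paths lies above one of the two paths of $P_j$. Moreover,
\begin{equation}\label{eq:free}
 \begin{gathered}
 \text{no arc of $H_j(\omega)$ leaves a vertex labeled $a$,}\\
 \text{and none enters a vertex labeled $b$.}
 \end{gathered}
\end{equation}
In each of the two initial clusters of $P_j$ exactly $q-1$ paths start. In each
of the $q-3$ interior clusters a path can start only at the vertex $b$. Hence
there are at most $3q-5$ paths. The same statements hold for $H'_j(\omega)$
and $P'_j$.

Any arc of the form $e'_j(\alpha',a,b)$ runs from a vertex labeled $a$ to a
vertex labeled $b$. By (\ref{eq:free}), adding it to $H_j(\omega)$ keeps all
in-degrees and out-degrees at most $1$. By (c), it creates no cycle. Now
$p_j(\omega)$ is zero, or an arc of this form, or an arc above $S_j^4$. By
(d), the arcs of $x_j(\omega)$ above $S_j^1,\dots,S_j^4$ meet no other arc of
$x_j(\omega)$. So $x_j(\omega)$ is a linear forest with at most $3q-1$ paths.
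The same argument, applied to $H'_j(\omega)$ and the arc $e_j(\alpha,a,b)$,
deals with $y_j(\omega)$.

\smallskip
{\it Step 4: the relations.}
Give $x_j(\omega)$, $y_j(\omega)$, the single arcs $e'_j(\eta)$ and
$z_\lambda$ the coefficients $f_j(\omega)$, $f'_j(\omega)$, $\sigma_j(\eta)$ and
$\zeta_\lambda$, respectively. The resulting sum vanishes on the arcs
$s_j^1,s_j^2,s_j^3$ and $e_j$ if and only if
\begin{equation}\label{eq:rel1}
 f_j\in X,\qquad f'_j=-Mf_j .
\end{equation}
Assume this for all $j$. By Lemma \ref{lem:M}, the vectors $y_j(\omega)$ then
contribute $(Mf'_j)(\eta)=-q^2f_j(\eta)$ to the coefficient of $e'_j(\eta)$.
So the sum vanishes on the arcs $e'_j(\eta)$ with $\eta\notin\Omega_0$ if and
only if
\begin{equation}\label{eq:rel2}
 \sigma_j(\eta)=q^2f_j(\eta)\qquad(\eta\notin\Omega_0).
\end{equation}
The only other arcs that occur are the $w_{\lambda,i}$. Write
$f_{\lambda,i}=f_j(\alpha_i,a,b)$ when $(j,a,b)$ has number $\lambda$. The sum
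vanishes on $w_{\lambda,0},\dots,w_{\lambda,q-2}$ if and only if
\begin{equation}\label{eq:rel3}
 \begin{gathered}
 f_{\lambda,1}=-\epsilon_{\lambda-1}\zeta_{\lambda-1},\qquad
 f_{\lambda,i+1}=q^2f_{\lambda,i}\quad(1\le i\le q-3),\\
 \zeta_\lambda=q^2f_{\lambda,q-2}.
 \end{gathered}
\end{equation}
Hence every relation satisfies
$|\zeta_\lambda|=q^{2(q-2)}|\zeta_{\lambda-1}|$ for $1\le\lambda\le L$, and so
$|\zeta_L|=q^{2(q-2)L}|\zeta_0|$.

Conversely, set $\zeta_0=1$. Then (\ref{eq:rel3}) defines recursively all
$\zeta_\lambda$ and all values of the $f_j$ on $\Omega_0$. Extend each $f_j$ to
an element of $X$ by Lemma \ref{lem:M}, and define $f'_j$ and $\sigma_j$ by
(\ref{eq:rel1}) and (\ref{eq:rel2}). This is a relation with $\zeta_0\ne0$.
\end{proof}

Closing the forests of Lemma \ref{lem:big} takes spare vertices in $V$, which
is wasteful when $t$ is small. The next construction needs none.

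\begin{Lemma}\label{lem:small}
Let $q\ge3$ be a prime power and $m\ge1$ an integer. If $t\ge q$ and
$r\ge(2m+3)(q-1)$, then $g(A_{t,r})\ge q^{m(q-1)(q-2)}$.
\end{Lemma}

\begin{proof}
Label the $q$ pairs $(v_1,v_2),\dots,(v_{q-1},v_q),(v_q,v_1)$ bijectively by
$\F$. If $(v,v')$ has label $i$ and $u\in U$, write $[i,u]$ for the path
$v\to u\to v'$. As a matrix, $[i,u]$ has a single nonzero column, in position
$u$. Call this column $\rho_i$. Up to scaling, $\sum_i\rho_i=0$ is the only
relation on the $\rho_i$. Therefore the $\rho_i$ with $i\in\F^*$ form a basis
of the span of all $\rho_i$, and $T_c\rho_i=\rho_{i+c}$ defines linear maps
$T_c$ of this span for $c\in\F$. They satisfy $T_cT_{c'}=T_{c+c'}$ and
$\sum_{c\in\F}T_c=0$.

Choose distinct vertices $u_{l,a}$ and $u'_a$ in $U$, for $0\le l\le2m$ and
$a\in\F^*$. Let $E$ be the set of edges at these vertices. Call a nonempty sum
of paths $[i,u]$ in $E$ {\it admissible} if its labels $i$ are distinct and its
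vertices $u$ are distinct. At least $q-1$ vertices of $U$ were not chosen.
Routing the missing labels through distinct such vertices completes any
admissible sum to a circuit. So admissible sums are restrictions of circuits
to $E$.

For $a,i\in\F^*$ consider the admissible sums
\begin{align*}
 y(a,i)&=[i,u_{0,a}]+[0,u'_i],\\
 x_l(a,i)&=[i,u_{l,a}]+\sum_{b\in\F^*}[\,i+(-1)^lab,\;u_{l+1,b}]
   \qquad(0\le l<2m),\\
 x_{2m}(a,i)&=[i,u_{2m,a}].
\end{align*}
Give $y(a,i)$ the coefficient $f(a,i)$ and $x_l(a,i)$ the coefficient
$h_l(a,i)$, and put $\xi_l(a)=\sum_{i\in\F^*}h_l(a,i)\rho_i$. By inspection of
the columns $u'_i$, $u_{0,a}$ and $u_{l+1,b}$, these coefficients form a
relation if and only if
\[
 \sum_{a\in\F^*}f(a,i)=0,\qquad h_0=-f,\qquad
 \xi_{l+1}(b)=-\sum_{a\in\F^*}T_{(-1)^lab}\,\xi_l(a)
\]
for all $i,b\in\F^*$ and $0\le l<2m$. Thus the values $f(a,i)$ with $a\ne1$ can
be prescribed freely, and they determine the relation. For even $l<2m$ and
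$c\in\F^*$ we get
\[
 \xi_{l+2}(c)=\sum_{a\in\F^*}\sum_{b\in\F^*}T_{b(a-c)}\,\xi_l(a)
 =q\,\xi_l(c)-\sum_{a\in\F^*}\xi_l(a).
\]
Since $\sum_a\xi_0(a)=0$, induction gives $\xi_{2m}=q^m\xi_0$. In other words,
$h_{2m}=-q^mf$.

List the $d=(q-1)(q-2)$ pairs $(a,i)$ with $a\ne1$ as $\pi_1,\dots,\pi_d$, in
lexicographic order for some ordering of $\F^*$. As $q\ge3$, consecutive pairs
have different second entries. For $1\le\nu<d$, replace the two members
$x_{2m}(\pi_\nu)$ and $y(\pi_{\nu+1})$ by their sum, which is again admissible.
The relations on the new family are the relations on the old one for which
\[
 f(\pi_{\nu+1})=h_{2m}(\pi_\nu)=-q^mf(\pi_\nu)\qquad(1\le\nu<d).
\]
So the new family is a $q^{md}$-amplifier with input $y(\pi_1)$ and output
$x_{2m}(\pi_d)$. Lemma \ref{lem:amp} gives the claim.
\end{proof}

It remains to choose the parameters.

\begin{proof}[Proof of Theorem \ref{thm:explicit}]
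(i) Put $m=(q-1)/2$. The assumption on $r$ means that $(r-3q)/q\ge m+14$.
Hence $k\ge(m+11)/4$, and $2k\ge\lceil m/2\rceil+5$. So Lemma \ref{lem:big}
applies. We have $t\ge q(m+4)+3q$ and $r\ge4kq+3q$. By Lemma \ref{lem:close},
the members of the amplifier are restrictions to $K_{q(m+4),\,4kq}$ of circuits
of $A_{t,r}$. Now use Lemma \ref{lem:amp}.

(ii) Apply Lemma \ref{lem:small} with
$m=\lfloor\frac{r}{2(q-1)}-\frac32\rfloor$. Here $m\ge1$ and
$m(q-1)\ge(r-5q+5)/2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Let $t$ be large and $r\ge t$. Put $n=(t-1)(r-1)$ and $\delta=t^{-0.2375}$.
All implied constants below are absolute. Lemma \ref{lem:upper} gives
\[
 \frac{\log g(A_{t,r})}{n}\le\frac12\log(2t)+\frac{6\log r}{r-1}
 \le\frac12\log(2t)+O\Bigl(\frac{\log t}{t}\Bigr).
\]

By Proposition \ref{prop:primes} there is a prime $q\le\sqrt{2t}-17$ with
$q=\sqrt{2t}\,(1-O(\delta))$. Then $q(q+33)/2\le(q+17)^2/2\le t\le r$, so
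Theorem \ref{thm:explicit}(i) applies. Since $k>(r-7q)/(4q)$ and
$q/r=O(t^{-1/2})$, the exponent there satisfies
\[
 2k(q-2)(q-1)^2\ge\frac{q^2r}{2}\bigl(1-O(t^{-1/2})\bigr)
 \ge n\bigl(1-O(\delta)\bigr).
\]
Consequently
\[
 \frac{\log g(A_{t,r})}{n}\ge\bigl(1-O(\delta)\bigr)\log q
 \ge\frac12\log(2t)-O(\delta\log t).
\]
Both error terms are $O(t^{-1/5})$. Exponentiating gives
$g(A_{t,r})^{2/n}=(2+O(t^{-1/5}))\,t$.
\end{proof}

\section{Discussion}\label{sec:discussion}

Hemmecke and Nairn \cite[Corollary 2]{hemmecke09} proved that the Gr\"obner
complexity of a unimodular matrix equals its Graver complexity. Since
$A_{t,r}$ is unimodular, Theorems \ref{thm:main} and \ref{thm:explicit} hold
for the Gr\"obner complexity as well. Our argument gives no lower bound for the
Markov complexity.

The main source of the error term in Theorem \ref{thm:main} is the distance
from $\sqrt{2t}$ to a prime. If $t=q(q+33)/2$ for an odd prime power $q$, the
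same computation works with $\delta=t^{-1/2}$ and yields
\[
 \log g(A_{t,r})=\tfrac12(t-1)(r-1)\log(2t)+O\bigl(r\sqrt t\,\log t\bigr)
 \qquad(r\ge t).
\]
We do not know whether the error can be reduced to $O(r\log t)$. For this one
would want a replacement for Lemma \ref{lem:big} that loses only a fraction
$O(1/t)$ of the dimension, where ours loses a fraction of order $t^{-1/2}$.

Finally, we have not determined the exact growth rate in $r$ for any fixed
$t\ge3$. When $t\ge3$ is a prime power, Theorem \ref{thm:explicit}(ii) and
Lemma \ref{lem:upper} place all limit points of $g(A_{t,r})^{1/r}$ between
$t^{(t-2)/2}$ and $(2t)^{(t-1)/2}$. For $t=3$ this lower bound is weaker than
those of \cite{berstein09,finhold16}.

\begin{thebibliography}{13}

\bibitem{alon97}
Noga Alon and V\u{a}n H. V\~u.
\newblock Anti-Hadamard matrices, coin weighing, threshold gates, and
indecomposable hypergraphs.
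\newblock \emph{J. Combin. Theory Ser. A}, 79:133--160, 1997.

\bibitem{baker01}
R.~C. Baker, G.~Harman, and J.~Pintz.
\newblock The difference between consecutive primes, II.
\newblock \emph{Proc. London Math. Soc.}, 83:532--562, 2001.

\bibitem{berstein09}
Yael Berstein and Shmuel Onn.
\newblock The Graver complexity of integer programming.
\newblock \emph{Ann. Comb.}, 13:289--296, 2009.

\bibitem{loera06}
Jes\'us~A. De~Loera and Shmuel Onn.
\newblock All linear and integer programs are slim 3-way transportation
programs.
\newblock \emph{SIAM J. Optim.}, 17:806--821, 2006.

\bibitem{loera08}
Jes\'us~A. De~Loera, Raymond Hemmecke, Shmuel Onn, and Robert Weismantel.
\newblock $N$-fold integer programming.
\newblock \emph{Discrete Optim.}, 5:231--241, 2008.

\bibitem{finhold16}
Elisabeth Finhold and Raymond Hemmecke.
\newblock Lower bounds on the Graver complexity of $M$-fold matrices.
\newblock \emph{Ann. Comb.}, 20:73--85, 2016. arXiv:1311.3853.

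\bibitem{hastad94}
Johan H{\aa}stad.
\newblock On the size of weights for threshold gates.
\newblock \emph{SIAM J. Discrete Math.}, 7:484--492, 1994.

\bibitem{hemmecke09}
Raymond Hemmecke and Kristen~A. Nairn.
\newblock On the Gr\"obner complexity of matrices.
\newblock \emph{J. Pure Appl. Algebra}, 213:1558--1563, 2009. arXiv:0708.4392.

\bibitem{kudo12}
Taisei Kudo and Akimichi Takemura.
\newblock A lower bound for the Graver complexity of the incidence matrix of a
complete bipartite graph.
\newblock \emph{J. Comb.}, 3:695--708, 2012. arXiv:1102.4674.

\bibitem{lidl97}
Rudolf Lidl and Harald Niederreiter.
\newblock \emph{Finite Fields}.
\newblock Cambridge University Press, second edition, 1997.

\bibitem{paley33}
R.~E. A.~C. Paley.
\newblock On orthogonal matrices.
\newblock \emph{J. Math. and Phys.}, 12:311--320, 1933.

\bibitem{santos03}
Francisco Santos and Bernd Sturmfels.
\newblock Higher Lawrence configurations.
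\newblock \emph{J. Combin. Theory Ser. A}, 103:151--164, 2003.

\bibitem{sturmfels96}
Bernd Sturmfels.
\newblock \emph{Gr\"obner Bases and Convex Polytopes}.
\newblock American Mathematical Society, Providence, RI, 1996.

\end{thebibliography}

\end{document}
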